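# Learning in Large Robust MDPs: Nearly Matching Regret Bounds for All Convex Unichain Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning when an adaptive adversary controls an unknown set of state-action pairs and picks their transitions from known convex uncertainty sets. The rewards and the other transitions are unknown, and the state space may be so large that no state recurs. The learner is given $N$ candidate pairs of a policy and a bias function, one of which is minimax optimal.

For every unichain family of such sets, with span constant $H$, we determine the minimax regret over $\tau$ steps, in the worst case over classes of $N\ge\tau$ candidates. The bounds match up to a factor $\tilde O(H^2\log N)$ and an additive $H$. They show that the problem is essentially as hard as the hardest single *known* kernel in the sets, with unknown rewards. A second upper bound needs no unichain assumption.

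For total variation balls of radius $\epsilon$ around a kernel of bounded density, with $A$ actions, the regret exponent is $\max\{1/2,\ \ln A/\ln(A/\epsilon)\}$. It is tight for unichain sets with enough states, so the square-root rate is lost exactly when $\epsilon>1/A$. The results are statistical, and we make no claim of computational efficiency.

## 1 Introduction

A robust MDP guards against every transition in a given uncertainty set [Iyengar, 2005, Nilim and El Ghaoui, 2005]. This is wasteful when most of the system is well behaved. Lim et al. [2013] showed that the waste can be learned away. Their algorithms treat a state-action pair as stochastic until it fails a check. On a single trajectory they achieve regret $\tilde O(SH\sqrt{A\tau})$ against the minimax policy that knows which pairs are adversarial. So in a small MDP, a hidden adversary costs little more than noise.

That check needs many visits to each pair. We ask what becomes of the conclusion when such visits never happen and only a class of policies and value functions is available. The answer depends on the uncertainty sets, and we identify how.

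We associate a number $n_\tau$, between $\lfloor\sqrt\tau\rfloor$ and $\tau$, with the uncertainty sets. It is computed from the stationary distributions of the fixed kernels that they contain. Suppose the sets are compact, convex and unichain with span constant $H$. Then the minimax regret $\Delta^*_\tau$ over classes of $N\ge\tau$ candidates satisfies

$$
c\,\frac{n_\tau}{\ln\tau}-H\;\le\;\Delta^*_\tau\;\le\;c'\,H(H+\ln\tau)\,n_\tau\ln N\ln\tau ,
$$

with absolute constants $c,c'>0$. The lower bound already holds with no adversary and a known kernel, when only the rewards are unknown. The upper bound allows an arbitrary adversarial set, with no model class and no Bellman completeness. All episodic problems with a fixed initial state satisfy the unichain assumption.

**Earlier work.** Tabular learning against an opponent was studied by Wei et al. [2017] and Tian et al. [2021]. Two later papers are closest to ours.

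- Appel and Kosoy [2025] treat classes of robust *models*, using bettors and a robust form of the decision-estimation coefficient of Foster et al. [2021]. Their general upper and lower bounds do not match in rate. Their reinforcement learning application is tabular and episodic.
- Liu et al. [2026] obtain square-root regret in tabular episodic games. They weight the Bellman residuals of candidate value functions state by state, and choose the weights by a minimax program over all kernels. This is the closest precedent for our planning step.

We solve such a program over the given uncertainty sets and bound its value through its saddle-point kernel. We then match that bound from below for every unichain family, and carry the method over to a single trajectory.

In stochastic MDPs, elimination of policy-value pairs appears in Jiang et al. [2017]. Our complexity measure is a finite-sample, chi-square relative of coverability [Xie et al., 2023]. Published guarantees under coverability add Bellman completeness, or other resources such as resets [Mhammedi et al., 2024]. Jia et al. [2023] fix a policy class and take the worst case over kernels, whereas we fix the kernels and take the worst case over classes. We also use halving [Littlestone, 1988], an information-ratio argument [Russo and Van Roy, 2016] and span truncation [Fruit et al., 2018].

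## 2 Problem setting

There are $S<\infty$ states and $A\ge2$ actions. None of our upper bounds depends on $S$. Each pair $(s,a)$ has a known, nonempty, compact and convex set $\mathcal U(s,a)$ of next-state distributions. We write $P\in\mathcal U$ if $P(\cdot|s,a)\in\mathcal U(s,a)$ for all pairs. We also write $pv=\sum_s p(s)v(s)$ and $\mathrm{sp}(v)=\max v-\min v$.

An *instance* has three unknown components:

- a set $\mathcal F$ of adversarial pairs;
- a distribution $p_{s,a}\in\mathcal U(s,a)$ for each $(s,a)\notin\mathcal F$;
- mean rewards $r(s,a)\in[0,1]$.

Let $\mathcal P(s,a)=\mathcal U(s,a)$ on $\mathcal F$ and $\mathcal P(s,a)=\{p_{s,a}\}$ elsewhere. At step $t$ the learner plays $a_t$ in $s_t$. The adversary, knowing the whole history, picks $p_t\in\mathcal P(s_t,a_t)$. The learner then observes $s_{t+1}\sim p_t$ and a reward $r_t\in[0,1]$ with conditional mean $r(s_t,a_t)$. Unlike Lim et al. [2013], we do not assume known rewards, and our lower bound uses this. The number of steps $\tau\ge3$ is known.

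The learner has a class $\Theta$ of $N$ *candidates* $\theta=(\pi_\theta,h_\theta)$. Here $\pi_\theta$ is a deterministic stationary policy and $\mathrm{sp}(h_\theta)\le H$, for a known $H\ge1$. Candidate $\theta$ certifies the gain

$$
g(\theta)=\min_s\Big\{r(s,\pi_\theta(s))+\min_{p\in\mathcal P(s,\pi_\theta(s))}p\,h_\theta-h_\theta(s)\Big\}\le1 .
$$

With $g_\Theta=\max_\theta g(\theta)$, the regret is

$$
\Delta(\tau)=\tau g_\Theta-\sum_{t=1}^\tau r_t .
$$

Suppose that $(g^*,h^*)$ solves

$$
g^*+h^*(s)=\max_a\Big\{r(s,a)+\min_{p\in\mathcal P(s,a)}p\,h^*\Big\}\tag{1}
$$

and that $\pi^*$ attains the maximum. We call $(\pi^*,h^*)$ a *minimax pair*. Evaluating at a maximizer of $h_\theta-h^*$ shows that $g(\theta)\le g^*$ for every $\theta$. So if $\Theta$ contains a minimax pair, then $g_\Theta=g^*$ and $\Delta(\tau)$ is the regret of Lim et al. [2013]. If it contains $(\pi^*,h)$ with $\mathrm{sp}(h-h^*)\le\xi$, then $g_\Theta\ge g^*-\xi$.

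**Assumption 1.** For every $P\in\mathcal U$ and every randomized stationary policy, the resulting transition matrix $Q$ satisfies $\mathrm{sp}(v)\le H\,\mathrm{sp}(v-Qv)$ for all $v$.

By compactness, this holds for some finite $H$ exactly when every kernel in $\mathcal U$ is unichain. It says that $H$ bounds the bias span for every policy and every reward function in $[0,1]$. For example, it holds if any two allowed next-state distributions are within total variation distance $1-1/H$.

The *minimax regret* is

$$
\Delta^*_\tau(\mathcal U,N)=\sup_{|\Theta|\le N}\ \inf_{\text{algorithm}}\ \sup\ \mathbb E\,\Delta(\tau).
$$

The inner supremum is over initial states, adversaries, and instances for which $\Theta$ contains a minimax pair.

## 3 The capacity of the uncertainty sets

Suppose Assumption 1 holds. Given $P\in\mathcal U$ and deterministic policies $\pi_1,\dots,\pi_n$, let $d_j$ be the stationary state-action distribution of $\pi_j$ under $P$. With $0/0=0$, define

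$$
\Gamma(n)=\max_{P\in\mathcal U}\ \max_{\pi_1,\dots,\pi_n}\ \sum_{s,a}\frac{\sum_j d_j(s,a)^2}{\sum_j d_j(s,a)},
\qquad
n_\tau=\max\{n:\ n^2\le\tau\,\Gamma(n)\}.
$$

We have $1\le\Gamma(n)\le n$, and hence $\lfloor\sqrt\tau\rfloor\le n_\tau\le\tau$.

To interpret $\Gamma$, pick $j$ uniformly, observe one pair drawn from $d_j$, and guess $j$ by sampling from the posterior. The guess is correct with probability $\Gamma(n)/n$. Thus $\Gamma$ measures how well policies can keep to separate parts of the MDP.

An example shows why the nominal dynamics are not enough. Suppose that each step resets the state to a fixed distribution with probability $1-\epsilon$, and otherwise moves to a state chosen by the adversary. The nominal problem is a contextual bandit. But the adversary can use its moves to lay out an $A$-ary tree. At depth $k$ there are $A^k$ leaves, and a policy aimed at one leaf occupies it for a fraction of order $\epsilon^k$ of the time. This contributes order $(A\epsilon)^k$ to $\Gamma$, which grows with $k$ when $\epsilon>1/A$. Section 6 makes this precise.

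## 4 Algorithm and regret bounds

The algorithm, robust candidate elimination (RCE), has an integer parameter $n\ge1$. It runs a sequence of *trials*. Each trial tries to earn a target gain $g\in[0,1]$, or else to refute it.

### 4.1 Checking candidates

For a reward $\rho\in[0,1]$ and a next-state distribution $p$, the *shortfall* of $\theta$ is

$$
e_\theta(s,\rho,p)=\frac{g+h_\theta(s)-\rho-p\,h_\theta}{2H}\in[-1,1].
$$

Before each transition, each remaining candidate is assigned a stake $x_\theta\in[0,1]$. The stake is zero unless $\pi_\theta(s_t)=a_t$. After the transition, the score $Z_\theta$ increases by

$$
z_t(\theta)=x_\theta\,\frac{g+h_\theta(s_t)-r_t-h_\theta(s_{t+1})}{2H}-\frac{x_\theta^2}{2}.\tag{2}
$$

A candidate is removed when its score reaches $2\ln\tau$. This check pools evidence across states and never has to decide which pairs are adversarial.

### 4.2 Computing a policy

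Let $\Theta'$ be the set of remaining candidates, and let $M$ be its size at the start of the current *epoch*. The learner solves a robust MDP whose payoff is the reward plus a bonus for exposing shortfalls:

$$
\hat g+u(s)=\max_a\ \min_{\rho\in[0,1],\ p\in\mathcal U(s,a)}\Big\{\rho+\frac{Hn}{M}\sum_{\theta\in\Theta':\,\pi_\theta(s)=a}\big(e_\theta(s,\rho,p)\big)_+^2+p\,u\Big\}.\tag{3}
$$

Let $\hat\rho(s,a)$ and $\hat P(\cdot|s,a)$ attain the minimum at each pair. The stakes are

$$
x_\theta(s,a)=\mathbf 1\{\pi_\theta(s)=a\}\,\big(e_\theta(s,\hat\rho(s,a),\hat P(\cdot|s,a))\big)_+ .
$$

> Input: $\mathcal U,\Theta,H,\tau,n$ and a target $g$.
>
> 1. Set $\Theta'\leftarrow\Theta$.
> 2. Begin an epoch. Set $M\leftarrow|\Theta'|$ and $Z_\theta\leftarrow0$ for all $\theta\in\Theta'$.
> 3. Solve (3). In $s_t$, play a maximizing action $a_t$ and use the stakes $x_\theta(s_t,a_t)$.
> 4. Update the scores by (2). Remove from $\Theta'$ every $\theta$ with $Z_\theta\ge2\ln\tau$.
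> 5. If $\Theta'$ is empty, stop: the target is *refuted*. Otherwise go to step 2 if $|\Theta'|\le M/2$, and to step 3 if not.

Figure 1: One trial of RCE

### 4.3 Choosing the target

A refutation shows that the target is too high. Survival of a trial shows nothing, because the adversary may have been generous. The search in Figure 2 uses that generosity to pay for later refutations.

> Input: a budget $R\ge1$.
>
> 1. Set $\bar g\leftarrow1$ and $w\leftarrow1$.
> 2. Run a trial with target $g=\max\{0,\bar g-w\}$ for at most $\lceil R/w\rceil$ steps.
> 3. If the target is refuted, set $\bar g\leftarrow g$ and $w\leftarrow\min\{1,2w\}$. Otherwise set $w\leftarrow w/2$.
> 4. Go to step 2, until $\tau$ steps have been taken.

Figure 2: The search over targets

### 4.4 Regret bounds

The analysis rests on four lemmas. The first controls the cost of changing plans.

**Lemma 1.** *Suppose Assumption 1 holds. For every continuous payoff $c(s,a,\rho,p)$, the equation*

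$$
\hat g+u(s)=\max_a\min_{\rho\in[0,1],\,p\in\mathcal U(s,a)}\{c(s,a,\rho,p)+p\,u\}
$$

*has a solution, and every solution satisfies $\mathrm{sp}(u)\le H\,\mathrm{sp}(c)$. If $0\le c-c'\le\delta$ and $u,u'$ are corresponding solutions, then $\mathrm{sp}(u-u')\le H\delta$.*

The sets $\mathcal P$ inherit Assumption 1. So (1) also has a solution, with $\mathrm{sp}(h^*)\le H\,\mathrm{sp}(r)$.

The next two lemmas do not use Assumption 1. They hold for any rule that chooses the stakes before the transition.

**Lemma 2.** *With probability at least $1-1/\tau$, no target $g\le g_\Theta$ is refuted. In every epoch,*

$$
\sum_t\sum_{\theta\in\Theta'}z_t(\theta)\le M(2\ln\tau+1/2).
$$

**Lemma 3.** *Let $g_t$ be the target at step $t$ and let $K$ be the number of trials started. If $g_\Theta>0$, then*

$$
\mathbb E\Big[\sum_{t=1}^\tau(g_\Theta-g_t)+RK\Big]\le30R(1+\log_2\tau).
$$

The last lemma is where an adaptive adversary is replaced by one fixed kernel.

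**Lemma 4.** *Suppose Assumption 1 holds and $|\Theta'|>M/2$. Then every solution of (3) satisfies $\hat g\ge g-4H\Gamma(n)/n$.*

**Theorem 1.** *Suppose Assumption 1 holds. Run RCE with $R=4Hn(H+\ln\tau)(1+\log_2N)$. For every class, instance, adversary and initial state,*

$$
\mathbb E\,\Delta(\tau)\le\frac{4H\tau\,\Gamma(n)}{n}+30R(1+\log_2\tau).
$$

**Theorem 2.** *Suppose Assumption 1 holds. There are a kernel $P\in\mathcal U$ and a class $\Theta$ of at most $\tau$ candidates with the following property. For every algorithm and initial state, some instance with $\mathcal F=\emptyset$, transition kernel $P$ and a minimax pair in $\Theta$ has*

$$
\mathbb E\,\Delta(\tau)\ge c\,\frac{n_\tau}{\ln\tau}-H .
$$

*Here $c>0$ is an absolute constant, and the algorithm may know $P$.*

For $n=n_\tau+1$ we have $\tau\Gamma(n)/n<n$. Using this value in Theorem 1 gives the main result.

**Corollary 1.** *Under Assumption 1, for $N\ge\tau$ and absolute constants $c,c'>0$,*

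$$
c\,\frac{n_\tau}{\ln\tau}-H\le\Delta^*_\tau(\mathcal U,N)\le c'H(H+\ln\tau)\,n_\tau\ln N\ln\tau .
$$

*In particular, some $P\in\mathcal U$ satisfies*

$$
\Delta^*_\tau(\mathcal U,N)\le\tilde O(H^2\ln N)\,\big(\Delta^*_\tau(\{P\},N)+H\big).
$$

## 5 Beyond the unichain case

Without Assumption 1, a solution of (3) may fail to exist or may have a large span. It may also jump when one candidate is removed. We can still obtain an upper bound, in terms of a coarser quantity.

Let $d_j$ now be the normalized discounted state-action occupancy of $\pi_j$, and define

$$
\bar\Gamma(n)=\sup\ \sum_{s,a}\max_{j\le n}d_j(s,a).
$$

The supremum is over $P\in\mathcal U$, deterministic policies $\pi_1,\dots,\pi_n$, a common initial state and a common discount factor in $[0,1)$. Put $\kappa=\bar\Gamma(n)/n\in(0,1]$ and $\gamma=1-\kappa$.

The algorithm RCE2 replans only occasionally. Let $\Theta''$ be the value of $\Theta'$ when the plan was last computed. Replace (3) by

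$$
u(s)=\min\Big\{0,\ \max_a\min_{\rho,p,b}\Big[\rho-g+\frac{Hn}{M}\sum_{\theta\in\Theta'':\,\pi_\theta(s)=a}\big(e_\theta(s,\rho,p)-b_\theta\big)_+^2+\gamma\,p\,u\Big]\Big\}.\tag{4}
$$

Here $\rho$ and $p$ range as before, and $b\in[0,1]^{\Theta''}$ satisfies $\sum_\theta b_\theta\le M/n$. The variable $b$ protects the plan against the loss of $M/n$ candidates. The right side of (4) is a contraction in $u$, so the solution is unique.

The learner plays a maximizing action. For $\pi_\theta(s)=a$ it stakes $(e_\theta-b_\theta)_+$, evaluated at the minimizer. It recomputes the plan at the start of each epoch and whenever $|\Theta''\setminus\Theta'|>M/n$. Everything else is unchanged.

**Theorem 3.** *Let the uncertainty sets be compact and convex, with no assumption on connectivity. Run RCE2 with $R=26Hn(1+\log_2N)\ln\tau$. For every class, instance, adversary and initial state,*

$$
\mathbb E\,\Delta(\tau)\le\frac{14H\tau\,\bar\Gamma(n)}{n}+30R(1+\log_2\tau).
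$$

As a check, $\bar\Gamma(n)\le SA$ always holds, and discretizing all pairs $(\pi,h)$ gives $\ln N=\tilde O(S)$. Theorem 3 then recovers the rate $\tilde O(SH\sqrt{A\tau})$ of Lim et al. [2013], in expectation, whenever (1) has a solution of span at most $H$.

## 6 Consequences

### 6.1 Finite horizon case

Consider $m$ episodes of length $T$ from a fixed state $s_0$. Include the stage $t\in\{0,\dots,T-1\}$ in the state, and let the last stage lead back to $s_0$. A value function with $0\le V\le T-t$ at stage $t$ corresponds to $h(s)=V(s)+tV(s_0)/T$, which has span at most $T$. Under this correspondence the minimax value function solves (1) with $g^*=V^*(s_0)/T$. So $\Delta(mT)$ is the usual episodic regret.

**Corollary 2.** *Every such problem satisfies Assumption 1 with $H=T$. Hence Corollary 1 holds with $\tau=mT$ for all compact convex uncertainty sets in the episodic case.*

### 6.2 Total variation and KL balls

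Let $p^0$ be a nominal kernel with $p^0(\cdot|s,a)\le C\mu$ for some distribution $\mu$ and all pairs. In this subsection, constants may depend on $A$, $C$, $H$ and the radius, but not on $S$. For $\epsilon\in(0,1)$ put

$$
\alpha=\max\Big\{\frac12,\ \frac{\ln A}{\ln(A/\epsilon)}\Big\}.
$$

**Corollary 3.**

1. *If every $\mathcal U(s,a)$ lies within total variation distance $\epsilon$ of $p^0(\cdot|s,a)$, then RCE2 achieves $\mathbb E\,\Delta(\tau)=\tilde O(\tau^\alpha\ln(2N))$.*
2. *Suppose that every $\mathcal U(s,a)$ contains $(1-\epsilon)p^0(\cdot|s,a)+\epsilon\nu$ for all distributions $\nu$, and that Assumption 1 holds. If $N\ge\tau$ and $S\ge c''\tau^3$ for a large enough constant $c''$, then $\Delta^*_\tau(\mathcal U,N)=\tilde\Omega(\tau^\alpha)$ for large $\tau$.*
3. *If $\mathrm{KL}(p\,\|\,p^0(\cdot|s,a))\le\varrho$ for all $p\in\mathcal U(s,a)$, with any fixed $\varrho<\infty$, then RCE2 achieves $\mathbb E\,\Delta(\tau)=\tilde O(\sqrt\tau\ln(2N))$.*

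Parts 1 and 2 both apply to unichain total variation balls and contamination sets. One example is contamination of $p^0\equiv\mu$, for which $H=1/(1-\epsilon)$ suffices. For these sets the square-root rate holds for $\epsilon\le1/A$, and the exponent then increases continuously to one. KL balls have no such threshold, although our constant for them is exponential in $A(\varrho+1)$.

## 7 Conclusion

For convex unichain uncertainty sets, hidden adversarial transitions are no harder than the hardest fixed kernel in the sets, up to $\tilde O(H^2\log N)$. Several questions remain. Our characterization is for the worst class of a given size, not for each class. We do not determine the exact dependence on $H$ and $\log N$. We have no general lower bound to match Theorem 3. Finally, both algorithms enumerate the class and plan over the full state space.

## A Proofs for Section 4

For vectors indexed by state-action pairs, $\langle d,f\rangle=\sum_{s,a}d(s,a)f(s,a)$. Squares and ratios are taken entrywise.

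### A.1 Proof of Lemma 1

*Proof.* For $\gamma<1$, let $v$ be the fixed point of the contraction $v\mapsto\max_a\min_{\rho,p}\{c+\gamma pv\}$. Choosing optimizers gives $v=\tilde c+\gamma Qv$. Here $Q$ is covered by Assumption 1, and the entries of $\tilde c$ are values of $c$. Therefore

$$
\mathrm{sp}(v)\le H\,\mathrm{sp}\big(\tilde c-(1-\gamma)Qv\big)\le H\,\mathrm{sp}(c)+H(1-\gamma)\,\mathrm{sp}(v).
$$

So $\mathrm{sp}(v)$ stays bounded as $\gamma\to1$. Fix a state $s^\circ$. Any limit point of $\big((1-\gamma)v(s^\circ),\,v-v(s^\circ)\big)$ solves the equation.

Now let $D=u-u'$, and fix $s$. Take the maximizing action for $(c,u)$, and at that action take the minimizer $(\rho,p)$ for $(c',u')$. Subtracting the two resulting inequalities gives

$$
\hat g-\hat g'+D(s)-pD\le\delta .
$$

Exchanging the roles gives an action and a distribution $p'$ with

$$
\hat g-\hat g'+D(s)-p'D\ge0 .
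$$

Some convex combination of $p$ and $p'$ makes this expression lie in $[0,\delta]$. If the two actions coincide, the combination belongs to $\mathcal U(s,a)$ by convexity. Otherwise it is produced by a randomized action.

Doing this at every state gives a matrix $Q$ covered by Assumption 1, with $\mathrm{sp}(D-QD)\le\delta$. Hence $\mathrm{sp}(D)\le H\delta$. Taking $c'\equiv\min c$ and $u'=0$ gives the bound on $\mathrm{sp}(u)$. $\square$

### A.2 Proof of Lemma 2

*Proof.* Let $\theta^*$ attain $g_\Theta$, and consider an epoch with $g\le g_\Theta$. The fraction in (2) lies in $[-1,1]$. When $x_{\theta^*}>0$, its conditional mean is

$$
e_{\theta^*}(s_t,r(s_t,a_t),p_t)\le0 .
$$

By Hoeffding's lemma, $\exp(Z_{\theta^*})$ is a supermartingale within the epoch. By Ville's inequality, $Z_{\theta^*}$ reaches $2\ln\tau$ with probability at most $\tau^{-2}$. There are at most $\tau$ epochs, which proves the first claim.

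For the second claim, each increment (2) is at most $1/2$. So each of the $M$ scores ends the epoch below $2\ln\tau+1/2$. $\square$

### A.3 Proof of Lemma 3

*Proof.* Define the cost of a trial of length $\ell$ and target $g$ to be $R+\ell(g_\Theta-g)$. We must bound the expected total cost.

Work on the event in Lemma 2. The gap $G=\bar g-g_\Theta$ is then nonnegative and nonincreasing. A refuted target exceeds $g_\Theta>0$. It therefore equals $\bar g-w$ with $w\le1/2$, and $w$ is then exactly doubled. Since $w$ starts at $1$ and never exceeds $1$, refutations are no more numerous than survivals.

In every trial, $g_\Theta-g\le w-G$. This gives three bounds:

- A refuted trial costs at most $R$.
- Every trial costs at most $R+(R/w+1)w\le3R$.
- A trial that survives its full length with $G\ge3w$ costs at most $R-2R=-R$.

Let $J$ count the survivals with $G<3w$. Allowing for one unfinished trial, the total cost is at most $4RJ+3R$.

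Between two survivals at the same value of $w$, there is a refutation at $w/2$, which lowers $G$ by $w/2$. So each value of $w$ contributes at most six to $J$. A survival requires $w\ge R/\tau\ge1/\tau$. Hence $J\le6(1+\log_2\tau)$, and the total cost is at most $27R(1+\log_2\tau)$.

Outside the event, the total cost is at most $\tau(1+R)$. This adds at most $1+R$ to the expectation. $\square$

### A.4 Proof of Lemma 4

We first record a decoupling inequality, which is used again in Appendix B.

**Lemma 5.** *Let $\theta,\theta_1,\dots,\theta_n$ be i.i.d. on a finite set. Let $d_\theta$ be nonnegative vectors with mean $\bar d$, and let $x_\theta$ have entries in $[0,1]$. Then*

$$
\mathbb E\Big[\langle d_\theta,x_\theta\rangle-\frac n4\langle\bar d,x_\theta^2\rangle\Big]\le\frac2n\,\mathbb E\sum_{s,a}\frac{\sum_j d_{\theta_j}(s,a)^2}{\sum_j d_{\theta_j}(s,a)} .
$$

*Proof.* In each coordinate,

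$$
dx-\frac n4\bar d\,x^2\le\min\Big\{d,\frac{d^2}{n\bar d}\Big\}\le\frac{2d^2}{d+n\bar d}.
$$

Conditionally on $\theta_1$, the sum $\sum_{j\ge2}d_{\theta_j}$ has mean at most $n\bar d$. Jensen's inequality and symmetry therefore give

$$
\mathbb E\frac{d_{\theta_1}^2}{d_{\theta_1}+n\bar d}\le\mathbb E\frac{d_{\theta_1}^2}{\sum_j d_{\theta_j}}=\frac1n\,\mathbb E\frac{\sum_j d_{\theta_j}^2}{\sum_j d_{\theta_j}} .
$$

Summing over coordinates completes the proof. $\square$

*Proof of Lemma 4.* The minimizers in (3) form a single kernel $\hat P\in\mathcal U$. Let $\theta$ be uniform on $\Theta'$. Since $|\Theta'|>M/2$, every pair satisfies

$$
\hat g+u(s)\ge\hat\rho(s,a)+\frac{Hn}{2}\,\mathbb E\,x_\theta(s,a)^2+\hat P(\cdot|s,a)\,u .
$$

Let $d_\theta$ be the stationary distribution of $\pi_\theta$ under $\hat P$. Average the inequality over $\bar d=\mathbb E\,d_\theta$. The terms in $u$ cancel, leaving

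$$
\hat g\ge\mathbb E\langle d_\theta,\hat\rho\rangle+\frac{Hn}{2}\,\mathbb E\langle\bar d,x_\theta^2\rangle .
$$

On the support of $d_\theta$, the definition of the stakes gives

$$
\hat\rho\ge g+h_\theta-\hat Ph_\theta-2Hx_\theta .
$$

By stationarity, $\langle d_\theta,\hat\rho\rangle\ge g-2H\langle d_\theta,x_\theta\rangle$. Lemma 5 now gives $\hat g\ge g-4H\Gamma(n)/n$. $\square$

### A.5 Proof of Theorem 1

*Proof.* If $g_\Theta\le0$ there is nothing to prove, so assume $g_\Theta>0$. Let $(\hat g_t,u_t)$ be the solution of (3) used at step $t$.

The expression minimized in (3) is convex and differentiable in $(\rho,p)$. Its tangent plane at the minimizer for $(s_t,a_t)$ is

$$
\rho+\frac{2Hn}{M}\sum_{\theta\in\Theta'}\Big(x_\theta\,e_\theta(s_t,\rho,p)-\frac{x_\theta^2}{2}\Big)+p\,u_t .
$$

By first-order optimality, this is at least $\hat g_t+u_t(s_t)$ throughout $[0,1]\times\mathcal U(s_t,a_t)$. Substitute $\rho=r(s_t,a_t)$ and $p=p_t$, and apply Lemma 4. Conditionally on the history and on $p_t$,

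$$
\mathbb E[g_t-r_t]\le\frac{4H\Gamma(n)}{n}+\mathbb E\Big[\frac{2Hn}{M}\sum_{\theta\in\Theta'}z_t(\theta)+u_t(s_{t+1})-u_t(s_t)\Big].\tag{5}
$$

We bound the sum of the bracket over one epoch, along every path. By Lemma 2, the scores contribute at most $4Hn\ln\tau+Hn$.

Number the steps of the epoch $1,\dots,k$. Rearranging the sum gives

$$
\sum_{t=1}^k\big(u_t(s_{t+1})-u_t(s_t)\big)\le\mathrm{sp}(u_1)+\sum_{t<k}\mathrm{sp}(u_t-u_{t+1}).
$$

The payoff in (3) lies in $[0,1+Hn]$, so Lemma 1 gives $\mathrm{sp}(u_1)\le H(1+Hn)$. Removing one candidate lowers the payoff by at most $Hn/M$. Fewer than $M/2$ candidates are removed before step $k$. By Lemma 1 again, the last sum is at most $H^2n/2$.

One epoch therefore contributes at most $4Hn(H+\ln\tau)$. A trial has at most $1+\log_2N$ epochs, so it contributes at most $R$. Summing (5) gives

$$
\mathbb E\sum_{t=1}^\tau(g_t-r_t)\le\frac{4H\tau\Gamma(n)}{n}+R\,\mathbb EK .
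$$

Adding $\mathbb E\sum_t(g_\Theta-g_t)$ and applying Lemma 3 completes the proof. $\square$

### A.6 Proof of Theorem 2

*Proof.* Put $n=n_\tau$ and $\ell=1+\ln n\le2\ln\tau$. Take $P,\pi_1,\dots,\pi_n$ attaining $\Gamma(n)$. Write

$$
D=\sum_j d_j,\qquad q_j=\langle d_j,d_j/D\rangle,
$$

and order the indices so that $q_1\ge\dots\ge q_n$. Since $\sum_jq_j=\Gamma(n)$ and $\sum_{k\le n}1/k\le\ell$, some $k$ satisfies $kq_k\ge\Gamma(n)/\ell$. Let $q=q_k$.

**The case $kq<256$.** Here $n\le\sqrt{\tau\Gamma(n)}\le16\sqrt{\ell\tau}$. Let the rewards depend only on the action, and set them to zero for all but two actions. The two constant policies, each with $h=0$, form a class containing a minimax pair. Every algorithm has regret $\Omega(\sqrt\tau)$ on some two-armed Bernoulli bandit [Lattimore and Szepesvári, 2020, Chapter 15]. This proves the claim in this case.

From now on, assume $kq\ge256$.

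**The instances.** For $j\le k$ define

$$
f_j=\frac{q}{q_j}\,\frac{d_j}{D},\qquad\psi=\sum_{j\le k}f_j^2 .
$$

Then $\sum_jf_j\le1$, $\psi\le1$ and $\langle d_j,f_j\rangle=q$. Since $Df_j\le d_j$,

$$
\sum_{i\le k}\langle d_i,\psi\rangle\le\sum_{j\le k}\langle D,f_j^2\rangle\le\sum_{j\le k}\langle d_j,f_j\rangle=kq .
$$

Call $j$ *good* if $\langle d_j,\psi\rangle\le2q$. At least $k/2$ indices are good.

Set $b=q\tau$, which is at least $256$ because $k\le\tau$. Set

$$
\eta=\min\Big\{\frac14,\sqrt{\frac{k}{400b}}\Big\}.
$$

Instance $j$ has kernel $P$ and Bernoulli rewards with means

$$
r^{(j)}=\tfrac12+\eta\,(f_j-\psi/4).
$$

A reference instance $0$ has means $\frac12-\eta\psi/4$. The term in $\psi$ makes each observation cost reward in proportion to the information it can give.

Let $\Theta$ consist of one minimax pair for each of the instances $1,\dots,k$. By Lemma 1, their spans are at most $\frac54H\eta$. For good $j$, the optimal gain satisfies

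$$
g_j^*\ge\langle d_j,r^{(j)}\rangle\ge\tfrac12+\eta q/2 .
$$

**Most instances are not found early.** Let $\sigma$ be the first $t$ with $\sum_{i\le t}\psi(s_i,a_i)\ge b$, or $\tau$ if there is none. Define the events

$$
B_j=\Big\{\sum_{t\le\sigma}f_j(s_t,a_t)\ge b/32\Big\}.
$$

Since $\sum_jf_j\le1$, at most $32\tau/b=32/q\le k/8$ of these events occur on any path.

Let $\mathbb P_j$ be the law of the history up to $\sigma$ in instance $j$. All reward means lie in $[1/4,3/4]$. The chain rule, together with the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$, gives

$$
\sum_{j\le k}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{16}{3}\eta^2\,\mathbb E_0\sum_{t\le\sigma}\psi(s_t,a_t)\le\frac{16}{3}\eta^2(b+1)\le\frac{6k}{400}.
$$

By the Pinsker and Cauchy–Schwarz inequalities,

$$
\sum_{j\le k}\mathbb P_j(B_j)\le\frac k8+k\sqrt{\frac3{400}}\le\frac k4 .
$$

Hence some good $j$ has $\mathbb P_j(B_j^c)\ge1/4$. Fix this $j$.

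**The regret.** Let $\sigma_j$ be the smaller of $\sigma$ and the first time at which the running sum of $f_j$ reaches $b/32$. By (1) and optional stopping, the expected regret after $\sigma_j$ is at least $-\frac54H\eta$. The expected regret up to $\sigma_j$ is at least

$$
\eta\,\mathbb E_j\sum_{t\le\sigma_j}\Big(\frac q2+\frac{\psi(s_t,a_t)}{4}-f_j(s_t,a_t)\Big).
$$

The sum of the $f_j$ terms is at most $b/32+1$. On $B_j^c$ we have $\sigma_j=\sigma$, and either $\sigma=\tau$ or the sum of $\psi$ has reached $b$. So on $B_j^c$ the positive terms add up to at least $b/4$. Therefore

$$
\mathbb E_j\Delta(\tau)\ge\eta\Big(\frac b{16}-\frac b{32}-1\Big)-\frac54H\eta\ge\frac{\eta b}{32}-H .
$$

Finally, $kb\ge\tau\Gamma(n)/\ell\ge n^2/\ell$ and $k\le n$. It follows that

$$
\eta b=\min\{b/4,\ \sqrt{kb}/20\}\ge\frac{n}{20\ell},
$$

which completes the proof. $\square$

## B Proof of Theorem 3

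*Proof.* We may assume that $g_\Theta>0$ and, by adding constants, that $0\le h_\theta\le H$.

**The solution of (4) satisfies $u\ge-14H$.** Let $\hat\rho,\hat P,\hat b$ be the minimizers at all pairs, and let $x_\theta$ be the stakes. Let $\theta$ be uniform on $\Theta''$. Since $|\Theta''|>M/2$, at each state with $u(s)<0$ and for every action,

$$
u(s)\ge\hat\rho(s,a)-g+\frac{Hn}{2}\,\mathbb E\,x_\theta(s,a)^2+\gamma\,\hat P(\cdot|s,a)\,u .\tag{6}
$$

Fix such a state $s$. Run $\pi_\theta$ from $s$ under $\hat P$ until it first enters $\{u=0\}$. Let $d_\theta$ be its *unnormalized* $\gamma$-discounted occupancy before that time, and let $\bar d=\mathbb E\,d_\theta$.

The mass of $d_\theta$ is at most $1/\kappa$. Moreover, $\kappa d_\theta$ is dominated by the normalized occupancy without stopping. So any $n$ candidates satisfy

$$
\sum_{s',a}\max_j d_{\theta_j}(s',a)\le\bar\Gamma(n)/\kappa=n .\tag{7}
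$$

Iterating (6) along $\pi_\theta$ and averaging over $\theta$ gives

$$
u(s)\ge\mathbb E\langle d_\theta,\hat\rho-g\rangle+\frac{Hn}{2}\,\mathbb E\langle\bar d,x_\theta^2\rangle .
$$

On the support of $d_\theta$,

$$
\hat\rho-g\ge h_\theta-\hat Ph_\theta-2H(x_\theta+\hat b_\theta).
$$

Telescoping gives $\langle d_\theta,h_\theta-\gamma\hat Ph_\theta\rangle\ge-H$, and the bound on the mass gives $\kappa\langle d_\theta,\hat Ph_\theta\rangle\le H$. Consequently,

$$
u(s)\ge-2H-2H\,\mathbb E\Big[\langle d_\theta,x_\theta\rangle-\frac n4\langle\bar d,x_\theta^2\rangle\Big]-2H\,\mathbb E\langle d_\theta,\hat b_\theta\rangle .
$$

By Lemma 5, (7) and $\sum_jd_j^2/\sum_jd_j\le\max_jd_j$, the first expectation is at most $2$.

For the second expectation, fix a pair and let $F(y)=\Pr(d_\theta>y)$. We have $0\le\hat b_\theta\le1$ and $\mathbb E\,\hat b_\theta\le2/n$. Hence

$$
\mathbb E[d_\theta\hat b_\theta]\le\int_0^\infty\min\{F(y),2/n\}\,dy\le\frac4n\int_0^\infty\big(1-(1-F(y))^n\big)\,dy=\frac4n\,\mathbb E\max_{j\le n}d_{\theta_j}.
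$$

By (7), the sum over pairs is at most $4$. Thus $u(s)\ge-14H$.

**The regret.** Apply the tangent-plane argument of Section A.5 to the convex minimization in (4). Substitute $\rho=r(s_t,a_t)$ and $p=p_t$, and let $b$ be the indicator of $\Theta''\setminus\Theta'$. This $b$ is feasible by the replanning rule.

A removed candidate contributes $x_\theta(e_\theta-1)-x_\theta^2/2\le0$ to the tangent plane, so its term can be dropped. Using $\gamma u\le u+14H\kappa$, we obtain

$$
\mathbb E[g_t-r_t]\le14H\kappa+\mathbb E\Big[\frac{2Hn}{M}\sum_{\theta\in\Theta'}z_t(\theta)+u(s_{t+1})-u(s_t)\Big].
$$

An epoch uses at most $1+n/2$ plans. The differences in $u$ sum to at most $14H$ for each plan. With Lemma 2, the bracket sums over an epoch to at most

$$
4Hn\ln\tau+Hn+14H(1+n/2)\le26Hn\ln\tau .
$$

It therefore sums to at most $R$ over a trial. Lemma 3 completes the proof as before. $\square$

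## C Proofs for Section 6

### C.1 Proof of Corollary 2

*Proof.* Let $f=v-Qv$. For a state $s$ at stage $t$, the difference $v(s)-v(s_0)$ is the expected sum of $f$ over the remaining $T-t$ steps of the episode. Taking $s=s_0$ shows that $\min f\le0\le\max f$. All these differences therefore lie in $[T\min f,\,T\max f]$, so $\mathrm{sp}(v)\le T\,\mathrm{sp}(f)$. $\square$

### C.2 Proof of Corollary 3

*Proof.* Let $\beta=\min\{1,\ln(1/\epsilon)/\ln A\}$. Then $\epsilon\le A^{-\beta}$ and $\alpha=1/(1+\beta)$.

**Part 1.** We use only the property that $\sum_s(p(s)-C\mu(s))_+\le\epsilon$ for every allowed $p$. Given $P\in\mathcal U$, define

$$
E(s'|s,a)=\big(P(s'|s,a)-C\mu(s')\big)_+ .
$$

Write $E^\pi$ for its matrix under a policy $\pi$. Let $m_j$ be the normalized discounted state occupancy of $\pi_j$ from a state $s$, and let $\nu=\delta_s+C\mu$. The flow equation gives $m_j\le\nu+m_jE^{\pi_j}$, and so

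$$
m_j\le\sum_{i\ge0}\nu\,(E^{\pi_j})^i .
$$

The $i$th term has mass at most $(C+1)\epsilon^i$. For every $j$ it is also dominated by $\nu\big(\sum_aE(\cdot|\cdot,a)\big)^i$, which has mass at most $(C+1)(A\epsilon)^i$. Allowing a factor $A$ for the final action,

$$
\bar\Gamma(n)\le(C+1)\sum_{i\ge0}\epsilon^i\min\{n,A^{i+1}\}.
$$

Each summand is at most $An^{1-\beta}$. The tail from $i=\lceil\log_An\rceil$ onward is at most $n^{1-\beta}/(1-\epsilon)$. Hence $\bar\Gamma(n)=O(n^{1-\beta}\ln(2n))$. Apply Theorem 3 with $n=\lceil\tau^\alpha\rceil$.

**Part 2.** By Theorem 2, it suffices to show that $n_\tau=\Omega(\tau^\alpha)$. This is immediate if $\beta=1$, so assume $\epsilon=A^{-\beta}$ with $\beta<1$.

Let $n=A^k\le\tau$ with $k\ge1$. Place a complete $A$-ary tree of depth $k$ on the states of smallest $\mu$-mass. It has fewer than $2n$ nodes, so

$$
\zeta:=C\mu(\text{tree})\le\frac{2Cn}{S-2n}.
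$$

Define $P\in\mathcal U$ as follows. With probability $1-\epsilon$, follow $p^0$. Otherwise, move from an internal node to the child named by the action, and from any other state to the root.

Let $\pi_j$ steer towards leaf $j$, and let $m_j$ be its stationary state distribution. Put

$$
q=\tfrac12(1-\epsilon)\,\epsilon^{k+1}=\Omega(n^{-\beta}).
$$

The condition on $S$ ensures that $n\zeta\le q$, and in particular $\zeta\le1/2$.

The states outside the tree have mass at least $(1-\epsilon)/2$. Following the root and then the path to leaf $j$ gives $m_j(\text{leaf }j)\ge q$.

For $i\ne j$, policy $\pi_i$ can reach leaf $j$ only after a nominal transition into the part of that path below the node where the two policies split. Summing the stationarity equations along this part gives $m_i(\text{leaf }j)\le\zeta$. Therefore

$$
\Gamma(n)\ge\sum_{j=1}^n\frac{m_j(\text{leaf }j)^2}{m_j(\text{leaf }j)+n\zeta}\ge\frac{nq}{2}=\Omega(n^{1-\beta}).
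$$

Taking $n$ to be the largest power of $A$ below a small constant multiple of $\tau^{1/(1+\beta)}$ gives $n^2\le\tau\Gamma(n)$, as required.

**Part 3.** Abbreviate $p^0(\cdot|s,a)$ to $p^0$. Let $L=e^{2A(\varrho+1)}$ and $X=\{s':p(s')>Lp^0(s')\}$. Then

$$
p(X)\ln L\le\mathrm{KL}(p\|p^0)+\sum_{s'\notin X}p(s')\ln\frac{p^0(s')}{p(s')}\le\varrho+1 .
$$

Thus $\sum_{s'}(p(s')-LC\mu(s'))_+\le1/(2A)$. The argument of Part 1 applies with $LC$ in place of $C$ and $\epsilon=1/(2A)$, which gives $\alpha=1/2$. $\square$
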